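# Exact counting of fixed-margin matrices with short columns: faster algorithms and a lower bound on the exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller and Harrison count the binary or nonnegative integer $m\times n$ matrices with given margins in time $O(mn^{2b-1}\log^3 n)$ when the column sums are at most a constant $b$. We lower this to $O(n^b\log^3 n)$. We also prove that, under the Exponential Time Hypothesis, the exponent must grow linearly in $b$. Many margins with unbounded entries are much easier. If all but $k$ rows and columns have sums at most $a$ and $b$, respectively, then $(a+b+k)^{O(b+k)}c\log^3c$ bit operations suffice, where $c$ is the total of the matrix.

## 1. A motivating example

Consider a table with a row for each author, a column for each of $n$ papers, and a one wherever the author wrote the paper. To judge whether some pattern of collaboration is surprising, one may compare the table with a uniformly random table having the same row and column sums. Exact probabilities in this model are computed from numbers of such tables.

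The two margins behave very differently. A paper may have at most five authors, while an author may have any number of papers. The dynamic program of Miller and Harrison (2013) runs in polynomial time on such tables, but the degree of the polynomial is large. Table 1 compares their sharpest bound with the bounds proved here.

**Table 1.** Worst-case counting time for column sums at most 5, omitting factors $n^{o(1)}$.

| Row sums | Miller and Harrison | Theorem 3.4 |
|---|---|---|
| unrestricted | $n^9$ | $n^5$ |
| at most $n^{1/10}$ | $n^{6.3}$ | $n^3$ |
| $n^{o(1)}$ | $n^6$ | $n$ |
| $n^{o(1)}$, except for ten unrestricted rows | $n^9$ | $n$ |

The last two lines would still end in $n$ if five were replaced by any other constant. One might hope for a similar bound in the first line. We show that, under a standard hypothesis, no such bound exists.

## 2. Overview

Write $N(\mathbf p,\mathbf q)$ and $M(\mathbf p,\mathbf q)$ for the numbers of binary and of nonnegative integer matrices with row sums $p_1,\dots,p_m$ and column sums $q_1,\dots,q_n$. We assume that the margins are positive, with common total $c\ge2$. If $b$ bounds the column sums, then $m,n\le c\le bn$. Time means bit operations. We use the fact that $s$-bit integers can be multiplied, and hence divided, in time $O(s\log s)$ [Harvey and van der Hoeven (2021)].

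For bounded $b$, Theorem 3.3 of Miller and Harrison (2013) gives time $O(c^b\log^3c\,\sum_ip_i^{b-1})$, and in particular $O(mn^{2b-1}\log^3n)$. We improve this in three ways.

- We remove the factor $\sum_i p_i^{b-1}$.
- We give algorithms in which the exponent of $c$ does not depend on $b$. Their cost is polynomial in the row sums, and one of them allows a few rows and columns of arbitrary size.
- We show that the worst-case exponent is $\Theta(b)$ under the Exponential Time Hypothesis.

The gains are asymptotic, and the algorithms have not been implemented. The constant in the lower bound is small, and the exact exponent remains open.

Section 3 states the results, and Section 4 draws some consequences. Section 5 proves the recursion, Section 6 the upper bounds, and Section 7 the lower bounds.

### 2.1. Previous work

Expressing these counts through cycle indices goes back to Redfield (1927) and Read (1959). Theorem 3.1 is a form of their method, and Theorem 3.4(1) combines it with fast multiplication. Gessel (1990) proved that the counts for fixed regular margins are P-recursive. Together with binary splitting [Chudnovsky and Chudnovsky (1988)], this already yields quasi-linear time for each fixed regular family. Chyzak, Mishna and Salvy (2005) and Chyzak and Mishna (2024) compute such recurrences for regular graphs and related families. Our concern is with irregular margins whose row sums are unbounded.

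The key idea of our recursion is due to Harvey (2015, Theorem 4.1). He deforms powers of a diagonal polynomial into powers of an arbitrary one, without dividing by a discriminant. We adapt this idea from coefficients of a single power to Gaussian moments of a product of unequal powers.

Dyer, Kannan and Mount (1997) proved that computing $M$ is #P-complete for margins written in binary. Liu and Meng (2026) and, independently, Panova (2026) proved that both $N$ and $M$ are #P-complete for unary margins. These theorems do not determine the exponent for bounded $b$, where the problem is in polynomial time. We know of no earlier lower bound on that exponent. Our reduction uses interpolation in the manner of Valiant (1979), the Chevalley–Warning indicator $1-x^{Q-1}$, and the usual division of a formula into blocks [see Chen et al. (2006)].

We treat only counting. For nonnegative integer matrices, an exact sampler with polynomial expected time for all margins is given in OpenAI (2026).

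## 3. Main results

### 3.1. Idea of the algorithm

When the column sums are at most $b$, only the first $b$ power sums are needed to describe a row or a column. The count becomes a Gaussian moment of a product of polynomials in $2b$ variables, with one factor for each row and each column. Expanding this product quickly gives the bound $O(n^b\log^3 n)$.

To do better, we avoid expanding it. At each step we remove one copy of every distinct factor and insert one auxiliary factor $1+v^D$. Integration by parts against the auxiliary factor keeps the leftover polynomial small. In the end only auxiliary factors remain, and their moments split into one-dimensional sums. Every divisor is an explicit nonzero integer, so no margins are singular for the recursion.

### 3.2. Recursions, algorithms and bounds

Put $\varepsilon=-1$ and $X=N$ in the binary case, and $\varepsilon=1$ and $X=M$ in the integer case. Let $\gamma_r=\varepsilon^{r-1}r$, and write $P_r(x)=\sum_ix_i^r$. Define polynomials $Z_s$ by
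$$\sum_{s\ge0}Z_s(u_1,u_2,\dots)\frac{t^s}{s!}=\exp\sum_{r\ge1}\frac{u_rt^r}{\gamma_r}.$$
The coefficient of $u^\alpha$ in $Z_s$ is $s!/\prod_r\alpha_r!\gamma_r^{\alpha_r}$ when $\sum_r r\alpha_r=s$, and zero otherwise. Up to sign it counts the permutations of a given cycle type. Thus $\|Z_s\|=s!$, where $\|\cdot\|$ is the sum of the absolute values of the coefficients.

For a *pair* of variables $(v,v')$ with a nonzero integer *weight* $\gamma$, let $\mathcal L(v^\alpha v'^\beta)$ be $\alpha!\gamma^\alpha$ if $\alpha=\beta$, and zero otherwise. For several pairs, $\mathcal L$ of a monomial is the product over the pairs. We extend $\mathcal L$ linearly, treating unpaired variables as scalars. Checking on monomials gives
$$\gamma\,\mathcal L(\partial F/\partial v)=\mathcal L(v'F),\tag{1}$$
and the same identity holds with $v$ and $v'$ exchanged.

**Theorem 3.1 (Moment formula).** *Let $I$ be a set of rows and $J$ a set of columns, and suppose $q_j\le b$ for $j\notin J$. Pair $z_r$ with $w_r$, with weight $\gamma_r$, for $r\le b$, and set $z_r=w_r=0$ for $r>b$. Let $E=\prod_{i\in I,j\in J}(1-\varepsilon x_iy_j)$. Then*
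$$X(\mathbf p,\mathbf q)=[x_I^{\mathbf p_I}y_J^{\mathbf q_J}]\;E^{-\varepsilon}\,\mathcal L\Bigl(\prod_{i\notin I}\frac{Z_{p_i}(z+P(y_J))}{p_i!}\prod_{j\notin J}\frac{Z_{q_j}(w+P(x_I))}{q_j!}\Bigr).$$

Next we describe how to evaluate $\mathcal L(\prod_\nu F_\nu^{\mu_\nu})$. Here the $F_\nu$ are nonzero integer polynomials in paired variables $v_1,\dots,v_{2d}$, and $1\le\mu_\nu\le c$. Let $\deg_i$ denote degree in $v_i$, and choose integers
$$D_i\ge2d(1+\Delta_i),\qquad\text{where }\Delta_i=\sum_\nu\deg_iF_\nu .$$

Step $t$, for $0\le t<c$, treats the variable $v=v_i$ with $i\equiv t+1\pmod{2d}$. Let $v'$ be its partner and $\gamma$ their weight. Put $D=D_i$, $\partial=\partial/\partial v$ and $e=\lfloor t/2d\rfloor+1$. Starting from $G_0=1$, define
$$G_{t+1}=(1+v^D)G_t,\qquad \kappa_t=\gamma eD,$$
$$U_t=\prod_{\mu_\nu>t}F_\nu,\qquad V_t=\sum_{\mu_\nu>t}(\mu_\nu-t)\,\frac{U_t}{F_\nu}\,\partial F_\nu .$$
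Given a polynomial $\phi$, write $\phi=\phi^-+v^D\phi^+$ with $\deg_i\phi^-<D$. Put $\psi=v(\phi^+-\phi^-)$ and
$$R_t\phi=(\kappa_t\phi^-+v'\psi-\gamma\,\partial\psi)\,U_t-\gamma\,\psi V_t .$$

**Theorem 3.2 (Recursion).** *Let $\phi_0=1$ and $\phi_{t+1}=R_t\phi_t$. Then $\deg_i\phi_t<2D_i$ for all $i$ and $t$, and*
$$\mathcal L\Bigl(\prod_\nu F_\nu^{\mu_\nu}\Bigr)=\frac{\mathcal L(\phi_cG_c)}{\kappa_0\cdots\kappa_{c-1}}.$$

**Algorithm 3.3 (Counting).**

1. Use Theorem 3.1 to express $X(\mathbf p,\mathbf q)$ through one moment, grouping equal factors.
2. Compute $\phi_c$.
3. Evaluate $\mathcal L(\phi_cG_c)$ monomial by monomial, and divide by the known factors.

**Theorem 3.4 (Upper bounds).** *Each of $N(\mathbf p,\mathbf q)$ and $M(\mathbf p,\mathbf q)$ can be computed deterministically in the following times.*

1. *$O(n^b\log^3n)$, if the column sums are at most a constant $b$.*
2. *$O(\sigma^bn^2\log^3n)$ under the same assumption, where $\sigma$ is the sum of the distinct row sums.*
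3. *$(a+b+k)^{O(b+k)}\,c\log^3c$, if, apart from $k$ exceptional rows and columns, the row sums are at most $a$ and the column sums are at most $b$. Here $a,b\ge1$ and $k\ge0$ are arbitrary, and the implied constant is absolute.*

The counting Exponential Time Hypothesis, #ETH, says that the satisfying assignments of a 3-CNF formula in $s$ variables cannot be counted deterministically in time $2^{\delta s}$, for some $\delta>0$. It is implied by the usual Exponential Time Hypothesis.

**Theorem 3.5 (Lower bounds).** *The following hold for each of $N$ and $M$.*

1. *Under #ETH there is an $\eta>0$ such that, for every sufficiently large fixed $b$, no deterministic algorithm computes the count in time $O(n^{\eta b})$ for all margins with column sums at most $b$.*
2. *With the largest column sum as parameter and margins in unary, computing the count is #W[1]-hard under fixed-parameter Turing reductions.*

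## 4. Applications

### 4.1. Tables with few large margins

Let $h$ be the least integer such that at most $h$ row sums and at most $h$ column sums exceed $h$. Theorem 3.4(3), with $a=b=h$ and $k\le 2h$, gives time $(2h)^{O(h)}c\log^3c$. This is polynomial when $h=O(\log c/\log\log c)$, although both margins may contain entries of order $c$. For bounded $h$ it is within a factor $O(\log^2c)$ of optimal, since the answer can be $c!$.

### 4.2. Tables with short columns

Fix $b$, and let $a$ be the largest row sum. Since $\sigma\le a^2$, the three bounds give
$$O\bigl(\min\{n^b,\ a^{2b}n^2,\ (2a)^{O(b)}n\}\log^3n\bigr).$$
If all row sums are equal, the middle term becomes $a^bn^2$.

The linear dependence of these exponents on $b$ cannot be avoided. Because $a\le\sigma\le bn$, Theorem 3.5(1) excludes, under #ETH, running times $f(b)\,a^{o(b)}n^{O(1)}$ and $f(b)\,\sigma^{o(b)}n^{O(1)}$ for every function $f$.

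## 5. Proof of recursions

*Proof of Theorem 3.1.* The count is the coefficient of $x^{\mathbf p}y^{\mathbf q}$ in
$$\prod_{i,j}(1-\varepsilon x_iy_j)^{-\varepsilon}=\exp\sum_r\frac{P_r(x)P_r(y)}{\gamma_r}.$$
Split $x$ into $x_I$ and the remaining variables $\bar x$, and split $y$ into $y_J$ and $\bar y$. The terms $P_r(x_I)P_r(y_J)$ contribute $E^{-\varepsilon}$. The terms $P_r(\bar x)P_r(\bar y)$ with $r>b$ may be dropped, because the required exponents of $\bar y$ are at most $b$. By the definition of $\mathcal L$,
$$\exp\sum_{r\le b}\frac{P_r(\bar x)P_r(\bar y)}{\gamma_r}=\mathcal L\exp\sum_{r\le b}\frac{P_r(\bar x)z_r+P_r(\bar y)w_r}{\gamma_r}.$$
After this substitution, a variable $x_i$ with $i\notin I$ occurs only in the factor $\exp\sum_rx_i^r(z_r+P_r(y_J))/\gamma_r$. The coefficient of $x_i^{p_i}$ in that factor is $Z_{p_i}(z+P(y_J))/p_i!$. The columns outside $J$ are handled in the same way. ∎

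*Proof of Theorem 3.2.* Let $A_t=\prod_\nu F_\nu^{\max(\mu_\nu-t,0)}$, so that $A_c=1$. At step $t$ we have
$$A_t=U_tA_{t+1},\qquad\partial A_t=V_tA_{t+1},\qquad\partial G_{t+1}=eDv^{D-1}G_t .$$
Since $\phi=\phi^-(1+v^D)+v^{D-1}\psi$, it follows that
$$\kappa_t\phi\,G_t=\kappa_t\phi^-G_{t+1}+\gamma\psi\,\partial G_{t+1}.$$
Identity (1), applied to $\psi A_tG_{t+1}$, gives
$$\gamma\mathcal L(\psi A_t\,\partial G_{t+1})=\mathcal L\bigl((v'\psi A_t-\gamma A_t\,\partial\psi-\gamma\psi\,\partial A_t)\,G_{t+1}\bigr).$$
Hence $\kappa_t\mathcal L(\phi\,G_tA_t)=\mathcal L((R_t\phi)\,G_{t+1}A_{t+1})$, and the formula follows by induction.

For the degrees, suppose a step treats $v_i$ and $\deg_i\phi<2D_i$. Then $\deg_i\psi\le D_i$, so $\deg_iR_t\phi\le D_i+\Delta_i$. A step treating another variable raises $\deg_i$ by at most $\Delta_i+1$, and at most $2d-1$ such steps occur in a row. The degree therefore never exceeds $D_i+\Delta_i+(2d-1)(\Delta_i+1)<2D_i$. ∎

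## 6. Computation time

We use two standard tools. Integer polynomials are multiplied by packing their coefficients into integers (Kronecker substitution). Long products of integers or matrices are evaluated along a balanced binary tree (binary splitting). For example, a product of $O(c)$ integers of $O(\log c)$ bits takes time $O(c\log^3c)$.

**Lemma 6.1 (Size of a step).** *If $\deg_i\phi<2D$ at step $t$, then*
$$\|R_t\phi\|\le4|\gamma|cD\,\Pi_t\|\phi\|,\qquad\text{where }\Pi_t=\prod_{\mu_\nu>t}\|F_\nu\|.$$

*Proof.* We have $\|\phi^-\|,\|\psi\|\le\|\phi\|$ and $\|\partial\psi\|\le D\|\phi\|$. Also $|\kappa_t|\le|\gamma|cD$, $\|U_t\|\le\Pi_t$ and $\|V_t\|\le cD\Pi_t$. Add the bounds for the four terms of $R_t\phi$. ∎

The last step of the algorithm factors over the pairs. If $G_c$ contains $(1+v^D)^e(1+v'^{D'})^{e'}$, a monomial containing $v^\alpha v'^{\alpha'}$ receives the factor
$$\sum_{s,s'}\binom es\binom{e'}{s'}\,r!\,\gamma^r,\qquad\text{summed over } r=\alpha+Ds=\alpha'+D's'.\tag{2}$$

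*Proof of Theorem 3.4(1).* For $b=1$ the count is $c!/\prod p_i!$, so assume $b\ge2$. Take $I=J=\emptyset$, and put $A=\prod_iZ_{p_i}(z)$ and $B=\prod_jZ_{q_j}(w)$. Theorem 3.1 says that
$$X\prod_ip_i!\prod_jq_j!=\sum_\alpha A_\alpha B_\alpha\prod_{r\le b}\alpha_r!\,\gamma_r^{\alpha_r}.\tag{3}$$
The sum is over the $O(c^{b-1})$ vectors $\alpha$ with $\sum_{r\le b}r\alpha_r=c$, and $\|A\|,\|B\|\le c!$.

Each $Z_s(z)$ has $O(s^{b-1})$ coefficients, so it can be written down in time $O(s^b\log^3c)$. Substitute $z_1=1$ and $z_r=2^{\lambda(c+1)^{r-2}}$ for $2\le r\le b$, where $\lambda=\lceil\log_2c!\rceil+2$. The coefficients of $A$ can be read from its value, because $\alpha_2,\dots,\alpha_b$ determine $\alpha_1$.

The value of $Z_s(z)$ has $O(s\,c^{b-1}\log c)$ bits. The factors of $A$ therefore have $O(c^b\log c)$ bits in total, and their product takes time $O(c^b\log^3c)$. The same holds for $B$. Finally, each term of (3) takes time $O(c\log^3c)$. ∎

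*Proof of Theorem 3.4(2).* Again take $I=J=\emptyset$. Let the $F_\nu$ be the distinct polynomials among the $Z_{p_i}(z)$ and $Z_{q_j}(w)$, with their multiplicities as exponents. We may take $D_i=2b(1+\sigma)$ for the variables $z_r$, and $D_i=2b(1+b^2)$ for the variables $w_r$. All polynomials in the recursion then lie in a box of $O(\sigma^b)$ monomials.

Since $\prod_t\Pi_t\le c!^2$, Lemma 6.1 shows that all coefficients have $O(c\log c)$ bits. One multiplication of polynomials therefore takes time $O(\sigma^bc\log^2c)$.

By the product rule, $U_t$ and $V_t$ require $O(1)$ multiplications for each $\nu$ with $\mu_\nu>t$. Over all steps this amounts to $O(m+n)$ multiplications. Applying the maps $R_t$ takes $O(c)$ more.

In (2) we have $r=O(c)$, because one of $D,D'$ is bounded. Thus (2) has $O(c)$ terms, each computable in time $O(c\log^3c)$. Summing over the $O(\sigma^b)$ monomials of $\phi_c$ gives the bound. ∎

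*Proof of Theorem 3.4(3).* Let $I$ and $J$ be the exceptional rows and columns, and put $H=a+b+k$. We first rewrite Theorem 3.1 as a single moment.

Pair each $x_i$, $i\in I$, with a new variable $x_i'$, with weight 1. Extracting the coefficient of $x_i^{p_i}$ is the same as multiplying by $x_i'^{\,p_i}/p_i!$ and applying $\mathcal L$. Do the same for each $y_j$, $j\in J$.

In the binary case $E^{-\varepsilon}=E$ is a polynomial. In the integer case we may replace $E^{-1}$ by $\sum_{s=0}^c(1-E)^s$, since later terms have degree above $c$ in $x_I$. With two more pairs $(u,u')$ and $(\tilde u,\tilde u')$ of weight 1,
$$\sum_{s=0}^c(1-E)^s=\frac1{c!}\,\mathcal L\bigl((uu'+\tilde u\tilde u'(1-E))^c\bigr).$$

Up to a known product of factorials, $X$ is now a moment $\mathcal L(\prod F_\nu^{\mu_\nu})$ with $d\le b+k+2$ pairs and exponents at most $c$. There are at most $H+1$ distinct factors. Their degrees and the logarithms of their norms are $H^{O(1)}$, because $\|Z_s(z+P(y_J))\|\le s!(k+1)^s$ and $\|E\|\le2^{k^2}$. They can be constructed in time $H^{O(d)}$, using
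$$Z_s=\sum_{r=1}^s\varepsilon^{r-1}\frac{(s-1)!}{(s-r)!}\,u_rZ_{s-r}.$$

Take all $D_i$ equal to one number $D=H^{O(1)}$. The polynomials of degree below $2D$ in each variable form a space of dimension $(2D)^{2d}=H^{O(d)}$. Represent $R_t$, followed by deletion of the monomials outside this space, by an integer matrix. By Theorem 3.2, nothing is deleted when this matrix is applied to $\phi_t$.

Each matrix is built in time $H^{O(d)}\log^2c$. By Lemma 6.1, a product of $s$ consecutive matrices has entries of $H^{O(1)}s\log c$ bits. Binary splitting thus computes $\phi_c$ in $O(\log c)$ levels, each costing $H^{O(d)}c\log^2c$.

It remains to evaluate (2), where now $D=D'$. The difference $s'-s$ is a fixed element of $\{-1,0,1\}$, and the nonzero terms form an interval starting at some $s\le1$. The ratio of consecutive terms is an explicit quotient of integers with $H^{O(1)}\log c$ bits. After clearing denominators, the current term and the partial sum are updated by a $2\times2$ integer matrix. Binary splitting and one division therefore evaluate (2) in time $H^{O(1)}c\log^3c$.

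There are $H^{O(d)}$ such sums. The final products and divisions also fit within $H^{O(d)}c\log^3c$. ∎

## 7. Proof of the lower bounds

We first use an oracle for $X$ to evaluate increasingly general sums. We then encode Boolean constraints in one such sum.

### 7.1. What the counts determine

Let $f_s(x_1,\dots,x_m)=Z_s(P(x))/s!$. This is the elementary symmetric polynomial in the binary case and the complete one in the integer case. We have
$$X(\mathbf p,\mathbf q)=[x^{\mathbf p}]\prod_jf_{q_j},\qquad P_1=f_1,\qquad P_2=\varepsilon(2f_2-f_1^2).$$

Let $b\ge2$. A *form* is a rational polynomial $F$ in $f_1,\dots,f_b$, given as a list of monomials. Its degree is its degree in $x$, with $f_s$ counted as having degree $s$.

In this subsection, *efficiently* means in time polynomial in $b$, $m$, $\deg F$ and the input length, with an absolute exponent. The computation may use an oracle for $X$ on unary margins with column sums at most $b$.

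**Lemma 7.1 (Signs).** *For positive integers $y_1,\dots,y_m$ given in unary, the sum of $F(\pm y_1,\dots,\pm y_m)$ over all $2^m$ choices of signs can be computed efficiently.*

*Proof.* By linearity we may assume that $F$ is one monomial in the $f_s$, and hence homogeneous. The sum vanishes if the degree is odd, and it is trivial if the degree is zero. Let the degree be $2s>0$, and write $F_\alpha=[x^\alpha]F$.

For $\nu\in\mathbb N^m$ with $|\nu|\ge s$, the form $P_2^{|\nu|-s}F$ has at most $|\nu|+1$ monomials in $f_1,\dots,f_b$. The oracle therefore gives
$$\frac{\prod_i\nu_i!}{(|\nu|-s)!}\,[x^{2\nu}]\,P_2^{|\nu|-s}F=\sum_{|\beta|=s}F_{2\beta}\prod_i\nu_i(\nu_i-1)\cdots(\nu_i-\beta_i+1).$$
Put $\nu_i=ty_i^2$. The right side is then a polynomial in $t$ of degree at most $s$, which we interpolate from $t=s,\dots,2s$. Its coefficient of $t^s$ is $\sum_\beta F_{2\beta}y^{2\beta}$, and this is $2^{-m}$ times the required sum. ∎

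For $S\subseteq\{1,\dots,m\}$, let $y^S$ be $y$ with the signs of the entries outside $S$ reversed.

**Lemma 7.2 (Weights).** *Let $F$ be a form with integer coefficients. For integers $y_i$ and nonzero rationals $\omega_i$, all given in binary, the sum*
$$W=\sum_S\Bigl(\prod_{i\in S}\omega_i\Bigr)F(y^S)$$
*can be computed efficiently.*

*Proof.* Multiplying $W$ by the denominators of the $\omega_i$ gives an integer with polynomially many bits. By the Chinese remainder theorem, it suffices to find $W$ modulo polynomially many primes $\ell$ of polynomial magnitude. We use odd primes that divide no numerator or denominator of an $\omega_i$.

Let $\zeta$ be a primitive root modulo $\ell$. Since $\ell$ and $\ell-1$ are coprime, we can find integers $1\le\tilde y_i\le\ell(\ell-1)$ with
$$\tilde y_i\equiv y_i,\qquad\zeta^{\tilde y_i}\equiv\omega_i\pmod\ell .$$
Put $Y=\sum_i\tilde y_i$. Let $\chi$ be the rational polynomial of degree at most $Y$ with $\chi(2s-Y)=\zeta^s$ for $0\le s\le Y$.

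Now $f_1(\tilde y^S)=2\sum_{i\in S}\tilde y_i-Y$. Lemma 7.1, applied to the form $\chi(f_1)F$ at $\tilde y$, therefore returns the integer
$$\sum_S\Bigl(\prod_{i\in S}\zeta^{\tilde y_i}\Bigr)F(\tilde y^S),$$
which is congruent to $W$ modulo $\ell$. ∎

Given *nodes* $\xi_1,\dots,\xi_J$ and a positive integer $D\ge\deg F$, define a polynomial $\widehat F(u_1,\dots,u_J)$ as follows. Write each $f_s$ as $Z_s(P)/s!$, and substitute
$$P_r=\sum_ju_j\xi_j^r\quad(r\text{ odd}),\qquad P_r=D\sum_j\xi_j^r\quad(r\text{ even}).\tag{4}$$
Then $\widehat F$ has degree at most $D$.

**Lemma 7.3 (Functionals).** *Let $F$ have integer coefficients, and let the nodes lie in $\mathbb Z[\theta]$. For each $j$, let $\lambda_j$ be a linear functional specified by values $\lambda_j(u_j^e)\in\mathbb Z[\theta]$ for $0\le e\le D$. Then $(\lambda_1\otimes\cdots\otimes\lambda_J)\widehat F$ can be computed by $2^J$ efficient computations, with $m=JD$.*

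*Proof.* The answer is a polynomial in $\theta$ of polynomially bounded degree. By interpolation we may assume that all the data are integers.

Lagrange interpolation gives rationals $\omega_j(s)$ such that $\lambda_j(g)=\sum_{s=0}^D\omega_j(s)\,g(2s-D)$ whenever $\deg g\le D$. Put $\Psi_j(t)=\sum_s\omega_j(s)t^s$.

For $\mathbf s\in\{0,\dots,D\}^J$, let $x(\mathbf s)$ consist of $s_j$ copies of $\xi_j$ and $D-s_j$ copies of $-\xi_j$, for every $j$. Its power sums are given by (4) with $u_j=2s_j-D$. The answer is therefore the value of the multilinear function
$$\Lambda(\Psi_1,\dots,\Psi_J)=\sum_{\mathbf s}F(x(\mathbf s))\prod_j[t^{s_j}]\Psi_j .$$
If every $\Psi_j$ is given as $\prod_{i=1}^D(1+\omega_{ji}t)$ with nonzero rationals $\omega_{ji}$, this is a sum covered by Lemma 7.2.

In general, let $\Pi=\prod_{i=1}^D(1+it)$. The polynomials $\Pi$ and $t\Pi/(1+it)$, for $1\le i\le D$, form a basis of the polynomials of degree at most $D$. To see this, evaluate them at $0$ and at the points $-1/i$. Write $\Psi_j=\alpha_{j0}\Pi+\sum_i\alpha_{ji}\,t\Pi/(1+it)$, and define
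$$\Psi_j^{z}=(1+z\alpha_{j0})\prod_{i=1}^D\bigl(1+(i+z\alpha_{ji})t\bigr)-\Pi=z\Psi_j+O(z^2).$$
The answer is the coefficient of $z^J$ in $\Lambda(\Psi_1^z,\dots,\Psi_J^z)$, which has degree at most $J(D+1)$ in $z$.

Take an integer $z$ for which all the numbers $i+z\alpha_{ji}$ are nonzero. This excludes at most $JD$ values. Multilinearity expands $\Lambda(\Psi_1^z,\dots,\Psi_J^z)$ into $2^J$ multiples of sums covered by Lemma 7.2. Interpolation in $z$ completes the proof. ∎

### 7.2. Encoding constraints

**Proposition 7.4.** *There are an absolute constant $C$ and a computable function $\Gamma$ with the following property. Given $K\ge2$ Boolean constraints, each a truth table on at most $L$ variables, their common solutions can be counted in time $\Gamma(K)2^{CL}$, using an oracle for $X$ on unary margins with column sums at most $2K-1$.*

*Proof.* We may assume that $L\ge1$ and that every variable occurs in a constraint, so there are at most $2^{KL}$ solutions. It suffices to count them modulo each of the $KL+1$ smallest primes $\ell>2K$. These primes are $O(K^2L^2)$. Fix one of them.

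*Step 1: a matrix problem.* Index the constraints by $\mathbb Z/K$, and let $\mathcal V_i$ be the set of variables in constraint $i$. Classify the variables by the set of constraints containing them. Divide each class as evenly as possible among $K$ groups $\mathcal W_j$, $j\in\mathbb Z/K$. Then $|\mathcal V_i\cap\mathcal W_j|\le L/K+2^K$.

Let $g$ be the least positive multiple of $K$ with $Q=\ell^g\ge2^{L/K+2^K}$. Encode the assignments of each set $\mathcal V_i\cap\mathcal W_j$ injectively in $\mathbb F_Q$. An assignment of all the variables then becomes a $K\times K$ matrix over $\mathbb F_Q$.

Let $\mathcal R_i\subseteq\mathbb F_Q^K$ consist of the rows that encode a solution of constraint $i$. Let $\mathcal C_j\subseteq\mathbb F_Q^K$ consist of the columns that arise from an assignment of $\mathcal W_j$. The solutions correspond bijectively to the matrices whose row $i$ lies in $\mathcal R_i$ and whose column $j$ lies in $\mathcal C_j$, for all $i$ and $j$.

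*Step 2: the nodes.* Represent $\mathbb F_Q$ as $\mathbb F_\ell[\theta]/(\pi)$, and lift its elements to $\mathbb Z[\theta]$ when applying Lemma 7.3. Let $\beta$ generate the multiplicative group of the subfield $\mathbb F_{\ell^K}$. Both $\pi$ and $\beta$ can be found by exhaustive search.

We use $J=2K$ nodes: the integers $1,\dots,K$, and the elements $\beta_i=\beta^{\ell^i}$ for $i\in\mathbb Z/K$. Raising to the power $\ell$ fixes the first group and shifts the second cyclically.

Within each group the nodes are nonzero and have distinct squares. For the first group this holds because $\ell>2K$. For the second it holds because $0<2(\ell^j-\ell^i)<\ell^K-1$ whenever $0\le i<j<K$. Each group therefore has an invertible $K\times K$ matrix of odd powers $\xi^r$, $r=1,3,\dots,2K-1$.

*Step 3: the form.* Introduce $2K$ *slots* $\tau=(\delta,0)$ and $\tau=(\delta,1)$, for $\delta\in\mathbb Z/K$, in any order. Choose increasing nonnegative integers $e_\tau$ with
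$$e_{(\delta,0)}\equiv\delta,\qquad e_{(\delta,1)}\equiv0\pmod K .$$
We can arrange that the first is below $K$ and that consecutive ones differ by between $g+2$ and $g+K+1$. Define
$$\Phi=\prod_{k=1}^K\bigl(1-f_{2k-1}^{\,Q-1}\bigr),\qquad F=\prod_\tau\prod_{k=1}^K\bigl(1-f_{2k-1}^{\,(Q-1)\ell^{e_\tau}}\bigr).$$
The form $F$ has at most $2^{2K^2}$ monomials. Since $\deg\Phi=(Q-1)K^2<\ell^{g+2}$, we have $\deg F\le D:=\ell^{2K(g+K+1)}$.

The denominators in $\widehat\Phi$ and $\widehat F$ involve only primes below $2K$, so both polynomials can be reduced to $\mathbb F_Q$. After reduction, the Frobenius identity gives
$$\widehat F(u)=\prod_\tau\widehat\Phi(u)^{\ell^{e_\tau}}=\prod_\tau\widehat\Phi_\tau\bigl(u_1^{\ell^{e_\tau}},\dots,u_J^{\ell^{e_\tau}}\bigr),\tag{5}$$
where $\widehat\Phi_\tau$ is $\widehat\Phi$ with every node raised to the power $\ell^{e_\tau}$.

Every partition of an odd number has an odd part. So, for odd $r$, the polynomial $f_r-P_r/r$ lies in the ideal generated by $P_1,P_3,\dots,P_{r-2}$. Consequently $f_1,f_3,\dots,f_{2K-1}$ all vanish exactly when $P_1,P_3,\dots,P_{2K-1}$ do. It follows that, for $v\in\mathbb F_Q^J$, the value $\widehat\Phi_\tau(v)$ is 1 if
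$$\sum_jv_j\bigl(\xi_j^{\ell^{e_\tau}}\bigr)^r=0\qquad(r=1,3,\dots,2K-1),\tag{6}$$
and is 0 otherwise.

*Step 4: the functionals.* Suppose each node $\xi_j$ is given a set $\mathcal A_j\subseteq\mathbb F_Q^{2K}$ of vectors indexed by the slots. An exponent $e$ has at most one expansion $e=\sum_\tau s_\tau\ell^{e_\tau}$ with $0\le s_\tau<\ell^{g+2}$. When it has one, put
$$\lambda_j(u_j^e)=\sum_{v\in\mathcal A_j}\prod_\tau v_\tau^{s_\tau},$$
with $0^0=1$. Otherwise put $\lambda_j(u_j^e)=0$.

Every $\widehat\Phi_\tau$ has degree below $\ell^{g+2}$. Expanding (5) therefore gives
$$(\lambda_1\otimes\cdots\otimes\lambda_J)\widehat F=\sum_{v_1\in\mathcal A_1,\dots,v_J\in\mathcal A_J}\ \prod_\tau\widehat\Phi_\tau(v_{1,\tau},\dots,v_{J,\tau}).$$
Thus Lemma 7.3 counts, modulo $\ell$, the choices of one vector from each $\mathcal A_j$ that satisfy (6) in every slot.

*Step 5: matching rows with columns.* The node $\beta_i$ receives one vector for each pair $(\rho_i,\chi_i)\in\mathcal R_i\times\mathcal C_i$. This vector has entry $\rho_i(i+\delta)$ in slot $(\delta,0)$ and entry $\chi_i(i-\delta)$ in slot $(\delta,1)$. The node $j\in\{1,\dots,K\}$ receives all vectors whose entries in slots $(\delta,0)$ and $(\delta,1)$ have a common value $t_{j\delta}$, for every $\delta$.

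In these two slots, (6) reads
$$\sum_i\rho_i(i+\delta)\,\beta_{i+\delta}^r+\sum_jt_{j\delta}\,j^r=0,\qquad\sum_i\chi_i(i-\delta)\,\beta_i^r+\sum_jt_{j\delta}\,j^r=0 .$$
By the invertibility in Step 2, these equations have a solution in the $t_{j\delta}$ exactly when $\rho_{i-\delta}(i)=\chi_i(i-\delta)$ for all $i$, and the solution is then unique.

As $\delta$ ranges over $\mathbb Z/K$, these conditions say that the rows $\rho_i$ and the columns $\chi_i$ form one matrix. So we have counted the matrices of Step 1 modulo $\ell$.

*Step 6: time.* The minimality of $g$ gives $Q\le\ell^K2^{L/K+2^K}$. Hence
$$D=(Q\ell^{K+1})^{2K}\le2^{2L}\cdot2^{K2^{K+1}}\ell^{2K(2K+1)}\le\Gamma_0(K)\,2^{3L}$$
for a computable $\Gamma_0$, because $\ell=O(K^2L^2)$. Each set $\mathcal A_j$ has at most $Q^{2K}\le D$ elements. The construction and Lemma 7.3 thus take time $D^{O(1)}$ times a computable function of $K$, with an absolute exponent. Summing over the $KL+1$ primes proves the proposition. ∎

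*Proof of Theorem 3.5.* (1) By Theorem 1.1 of Dell et al. (2014), #ETH implies that, for some $\delta_0>0$, the solutions of 3-CNF formulas with $s$ clauses cannot be counted deterministically in time $O(2^{\delta_0s})$.

Suppose $X$ can be computed in time $O(n^{\eta b})$ for some fixed $b\ge3$. Put $K=\lceil b/2\rceil$, so that $2K-1\le b\le2K$. Divide the clauses into $K$ groups of at most $\lceil s/K\rceil$ clauses, and regard each group as one constraint on at most $L=3\lceil s/K\rceil$ variables.

Proposition 7.4 makes $O(2^{CL})$ queries, each with $n=O(2^{CL})$ columns. The total time is
$$O\bigl(2^{CL(1+\eta b)}\bigr)=O\bigl(2^{3C(1/K+2\eta)s}\bigr).$$
With $\eta=\delta_0/(12C)$, this is a contradiction whenever $K>6C/\delta_0$.

(2) Counting $k$-cliques is #W[1]-complete [Flum and Grohe (2004)]. Given a graph on $s$ vertices and $k\ge3$, take $k$ blocks of $\lceil\log_2s\rceil$ Boolean variables. For each pair of blocks, require that they name adjacent vertices.

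The number of solutions is $k!$ times the number of $k$-cliques. Here $K=\binom k2$ and $2^L\le4s^2$, so Proposition 7.4 is a fixed-parameter Turing reduction. ∎

## References

Chen, J., Huang, X., Kanj, I. A. and Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *J. Comput. System Sci.* 72, 1346–1367.

Chudnovsky, D. V. and Chudnovsky, G. V. (1988). Approximations and complex multiplication according to Ramanujan. In *Ramanujan Revisited*. Academic Press.

Chyzak, F. and Mishna, M. (2024). Differential equations satisfied by generating functions of 5-, 6-, and 7-regular labelled graphs: a reduction-based approach. arXiv:2406.04753.

Chyzak, F., Mishna, M. and Salvy, B. (2005). Effective scalar products of D-finite symmetric functions. *J. Combin. Theory Ser. A* 112, 1–43.

Dell, H., Husfeldt, T., Marx, D., Taslaman, N. and Wahlén, M. (2014). Exponential time complexity of the permanent and the Tutte polynomial. *ACM Trans. Algorithms* 10, Article 21.

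Dyer, M., Kannan, R. and Mount, J. (1997). Sampling contingency tables. *Random Structures Algorithms* 10, 487–506.

Flum, J. and Grohe, M. (2004). The parameterized complexity of counting problems. *SIAM J. Comput.* 33, 892–922.

Gessel, I. M. (1990). Symmetric functions and P-recursiveness. *J. Combin. Theory Ser. A* 53, 257–285.

Harvey, D. (2015). Computing zeta functions of arithmetic schemes. *Proc. Lond. Math. Soc.* 111, 1379–1401.

Harvey, D. and van der Hoeven, J. (2021). Integer multiplication in time $O(n\log n)$. *Ann. of Math.* 193, 563–617.

Liu, C. and Meng, B. (2026). A complexity dichotomy for counting matrices with prescribed margins. arXiv:2612.34544.

Miller, J. W. and Harrison, M. T. (2013). Exact sampling and counting for fixed-margin matrices. *Ann. Statist.* 41, 1569–1592.

OpenAI (2026). Exact uniform sampling of contingency tables with arbitrary margins. Preprint, github.com/openai/math.

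Panova, G. (2026). Preprint of November 26, 2026, as reported in Liu and Meng (2026).

Read, R. C. (1959). The enumeration of locally restricted graphs (I). *J. London Math. Soc.* 34, 417–436.

Redfield, J. H. (1927). The theory of group-reduced distributions. *Amer. J. Math.* 49, 433–455.

Valiant, L. G. (1979). The complexity of enumeration and reliability problems. *SIAM J. Comput.* 8, 410–421.
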